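# Unified Group Fairness on Federated Learning in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model can be made fair across clients and sensitive attributes by minimizing its largest risk over $M$ subgroups. For smooth convex risks, Zhang et al. (2021) state an error of $O(T^{-1/2})$ after $T$ local steps and $T^{3/4}$ communication rounds. Acceleration lowers the number of rounds to $T^{1/4}$. Minibatch cutting planes lower it to $\tilde O(d)$ for a model with $d$ parameters, but multiply the error by $\sqrt d$. We remove this factor for convex Lipschitz losses, smooth or not. Our algorithm, Federated Anchored Cutting Planes (FACP), uses $O(d\log T)$ rounds and $T$ stochastic evaluations per subgroup. Its error is $O(\sigma\sqrt{\log(2M)/T})+\tilde O(d^2/T)$, where $\sigma^2$ is the noise variance. We complement this with lower bounds on the number of rounds for two classes of protocols.

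## 1 Introduction

In federated learning (FL), clients train one model together without pooling their data (McMahan et al. 2017). A model that is accurate on average may still serve some clients or demographic groups badly. Zhang et al. (2021) address this by splitting each client's data according to the sensitive attributes and minimizing the worst subgroup risk. Their convergence theorem states that the algorithm FMDA-M has error $O(T^{-1/2})$ when it synchronizes every $O(T^{1/4})$ local steps.

The rate $T^{-1/2}$ is optimal for stochastic convex optimization (Agarwal et al. 2012), so the room for improvement is in communication. As Table 1 shows, known methods either need polynomially many rounds in the accuracy or pay a factor of $d$ in local work. This raises a question: *can logarithmically many rounds give the optimal, dimension-free rate for the worst subgroup?*

| Method | Rounds | Evaluations | Needs smoothness |
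|---|---|---|---|
| DRFA (Deng et al. 2020) | $\epsilon^{-2}$ | $\epsilon^{-8/3}$ | yes |
| FMDA-M (Zhang et al. 2021) | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | yes |
| Mirror-prox (Juditsky et al. 2011), minibatched | $\epsilon^{-1}$ | $\epsilon^{-2}$ | yes |
| DRAO (Lan and Zhang 2022) | $\epsilon^{-1/2}$ | exact gradients | yes |
| Zeroth-order sliding (Abronin et al. 2026) | $\epsilon^{-1/2}$ | $d\epsilon^{-2}$ | yes |
| Cutting planes, $M=1$ (Gladin et al. 2022; Marsden et al. 2025) | $\tilde O(d)$ | $\tilde O(d\epsilon^{-2})$ | no |
| **FACP, convex sample losses** | $d\log(1/\epsilon)$ | $\epsilon^{-2}+\tilde O(d^2\epsilon^{-1})$ | no |

*Table 1: Cost of reaching error $\epsilon$. Only the dependence on $\epsilon$ and $d$ is shown.*

We answer yes for convex sample losses when $d\lesssim T^{1/4}$, up to logarithms. Our contributions are these. (i) We introduce *anchors*, points at which a subgroup can be hard to estimate only if its risk is well below the worst one. (ii) We give an algorithm that improves anchors geometrically and attains the dimension-free rate in $O(d\log T)$ rounds. All clients together upload only $O(d\log T)$ vectors. (iii) We deduce from known hard instances that this round count is optimal among protocols that evaluate one new point per round. We also deduce that zero-respecting local-update protocols cannot go below $T^{1/4}$ rounds when $d\gtrsim T^{1/4}$.

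## 2 Related Work

**Federated Learning and Fairness.** Mohri et al. (2019) proposed minimizing the worst mixture of client risks. Deng et al. (2020) added local steps, and Zhang et al. (2021) refined the groups to client–attribute pairs. Yu et al. (2023) obtain faster rates under strong convexity, which we do not assume.

**Distributionally Robust Optimization.** The sample complexity of the worst-group problem is studied by Soma et al. (2022) and Haghtalab et al. (2022). With exact gradients, Lan and Zhang (2022) attain the optimal dimension-free round count $O(\epsilon^{-1/2})$. For the closely related problem with expectation constraints, Abronin et al. (2026) attain it from noisy two-point values. Their nonsmooth bound is $O(d^{1/4}/\epsilon)$ rounds.

**Cutting Planes.** The center-of-gravity method is due to Levin (1965) and Newman (1965), and Tsitsiklis and Luo (1987) used it to save communication. We also borrow shallow cuts (see Grötschel et al. 1988) and level sets of a bundle model (Lemaréchal et al. 1995). The closest stochastic results are those of Gladin et al. (2022) and Marsden et al. (2025). The latter remove the factor $d$ for isotropic noise and ask whether bounded variance is enough. We allow anisotropic noise but do not settle their question, because we evaluate a sample at two points and use its convexity.

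**Variance Reduction.** Our estimator modifies the SVRG control variate (Johnson and Zhang 2013; Frostig et al. 2015). Carmon et al. (2023) observed that the Bregman divergence of a convex sample loss is nonnegative, so Bernstein's inequality controls it with $1/\epsilon$ samples rather than $1/\epsilon^2$. They used this to analyze the empirical minimizer of a single risk. For a maximum of risks, near-optimality does not make each subgroup's divergence small. Anchors are our way around this obstacle.

## 3 Problem Formulation

### 3.1 Preliminary on Federated Learning

Number all subgroups of all clients by $j=1,\dots,M$. The client that holds subgroup $j$ can draw independent samples $z\sim P_j$, where $P_j$ may be an empirical or a population distribution. The parameters lie in a convex body $\Theta\subset\mathbb R^d$ of Euclidean diameter $D$. The risk of subgroup $j$ is $f_j(\theta)=\mathbb E_{P_j}\ell(\theta;z)$.

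An *evaluation* computes $\ell(\theta;z)$ and a (sub)gradient $\nabla\ell(\theta;z)$ for one pair $(\theta,z)$. A *round* consists of a broadcast by the server, local computation, and replies from the clients. Each message has $O(d)$ real numbers.

**Assumption 1.** Each $f_j$ is convex, and $\mathbb E_{P_j}\nabla\ell(\theta;z)\in\partial f_j(\theta)$. Each $\ell(\cdot;z)$ is $G$-Lipschitz with values in $[0,B]$, and $\|\nabla\ell\|\le G$.

Put $V=B+GD$. Define the tangent of a sample loss at $y$, and its residual, by

$$\tau_y(\theta;z)=\ell(y;z)+\langle\nabla\ell(y;z),\theta-y\rangle,\qquad \rho_y(\theta;z)=\ell(\theta;z)-\tau_y(\theta;z).$$

Write $h_{j,y}$ and $r_{j,y}$ for their means under $P_j$. Then

$$f_j=h_{j,y}+r_{j,y},\qquad r_{j,y}\ge0,\qquad |\rho_y|\le 2V.$$

Let $\sigma,\omega\in[0,V]$ be known numbers such that, under every $P_j$ and for all $y,\theta\in\Theta$,

$$\operatorname{Var}\ell(y;z)+D^2\,\mathbb E\|\nabla\ell(y;z)-\mathbb E\nabla\ell(y;z)\|^2\le\sigma^2,\qquad \mathbb E\max\{-\rho_y(\theta;z),0\}\le\omega .$$

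The choice $\sigma=\omega=V$ is always valid. **If the sample losses are convex, one may take $\omega=0$.** This covers logistic regression, hinge loss and least squares on bounded data.

### 3.2 Unified Group Fairness with Limited Communication

The unified risk of Zhang et al. (2021) is

$$f(\theta)=\max_{\lambda\in\Delta_{M-1}}\sum_j\lambda_jf_j(\theta)=\max_jf_j(\theta).$$

It bounds the risk of every client, every attribute group and every new client whose distribution is a mixture of the $P_j$. Fix a minimizer $\theta^*$ and let $f^*=f(\theta^*)$.

**Problem 1.** Using at most $T$ evaluations per subgroup and as few rounds as possible, find $\hat\theta\in\Theta$ with small error $\varepsilon_T=f(\hat\theta)-f^*$.

**Remark 1.** We measure the excess unified risk and do not bound a primal–dual gap. The budget $T$ is per subgroup, and we do not claim that the total work $MT$ is optimal in $M$.

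The algorithm, the lemmas and their proofs use units in which $V=1$.

## 4 Anchored Federated Framework

### 4.1 Anchors

Suppose that a large batch has been spent to estimate the affine function $h_{j,y}$. Then only the residual $r_{j,y}$ remains to be estimated in later rounds. When $\omega=0$, a small batch does this with small *relative* error. We therefore want a point $y$ at which relative errors are harmless.

**Definition 1.** Let $\kappa=26d$. A point $y\in\Theta$ is a *$\delta$-anchor* if, for every $j$,

$$r_{j,y}(\theta^*)\le\kappa s_j,\qquad\text{where } s_j=f^*+\delta-f_j(y). \tag{1}$$

Since $r_{j,y}\ge0$, all the slacks $s_j$ are nonnegative. In particular, a $\delta$-anchor has error at most $\delta$. Every point of $\Theta$ is a $2$-anchor, because $r_{j,y}\le2$ and $s_j\ge1$ when $\delta=2$.

### 4.2 Construction of Cuts

Given a $\delta$-anchor $y$, set

$$\mu=\tfrac1{32},\qquad \alpha=\mu\delta,\qquad \gamma=\frac{\mu}{2\kappa}.$$

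Let $\hat h_j$ be the average of $\tau_y$ over a large batch from $P_j$. For $x\in\Theta$, put $q=(1-\mu)x+\mu y$. Subgroup $j$ draws $m$ fresh samples and evaluates each at $q$ and at $y$. With bars denoting averages over these samples, it forms the affine functions

$$\psi_j=\hat h_j+(1+\gamma)(\bar\tau_q-\bar\tau_y),\qquad g_j(\theta)=\psi_j\big((1-\mu)\theta+\mu y\big). \tag{2}$$

The factor $1+\gamma$ protects against underestimating the risk. By (1), it causes an overestimate of order $\gamma\kappa s_j$ at $\theta^*$. Moving toward $y$ gains $\mu s_j$, which cancels this overestimate however large $s_j$ is.

**Lemma 1.** *Let $y$ be a $\delta$-anchor and suppose $\sup_\Theta|\hat h_j-h_{j,y}|\le\alpha$. Let $\beta>0$ and $m\ge\big(\frac{12}{\gamma\alpha}+\frac{128\omega}{\alpha^2}\big)\beta$. If $x$ is chosen before the $m$ samples are drawn, then with probability at least $1-8e^{-\beta}$,*

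$$g_j(x)\ge f_j(q)-2\alpha,\qquad g_j(\theta^*)\le f^*+4\alpha-\tfrac12\,r_{j,q}(\theta^*). \tag{3}$$

The proof is in Appendix A. The second inequality has two uses. It shows that $g_j$ is a valid cut. It also shows that $q$ has a small residual at $\theta^*$ unless $g_j$ is steep.

## 5 Algorithm and Optimization

### 5.1 Federated Cutting Planes

For a convex body $S$ and an affine function $g$, let $\operatorname{osc}_S(g)=\max_Sg-\min_Sg$. A steep function gives a useful cut even when the centroid of $S$ satisfies it.

**Lemma 2.** *Let $x$ be the centroid of a convex body $S\subset\mathbb R^d$. If $g$ is affine and*

$$g(x)+\frac{\operatorname{osc}_S(g)}{6d}>c, \tag{4}$$

*then $\operatorname{vol}(S\cap\{g\le c\})\le0.8\operatorname{vol}(S)$.*

This is a standard shallow-cut estimate, and Appendix B gives a short proof. In each iteration of our algorithm, either some subgroup satisfies (4) and the volume drops, or none does and $q$ is a better anchor.

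### 5.2 Federated Anchored Cutting Planes

For $\epsilon,p\in(0,\frac12]$, let

$$J=\lceil\log_2(2/\epsilon)\rceil,\qquad R_0=1000\,dJ,\qquad \beta=\log(16MR_0/p).$$

**Algorithm FACP.** Start with $K=\Theta$ and any $y\in\Theta$. For each epoch $k=0,\dots,J-1$, put $\delta=2^{1-k}$ and $\alpha=\mu\delta$, and do the following.

1. Each subgroup computes $\hat h_j$ from
$$n_k=\Big\lceil\Big(\frac{16\sigma^2}{\alpha^2}+\frac4\alpha\Big)\big(\log(4M/p)+J-k\big)\Big\rceil$$
fresh samples. The server sets $b=\max_j\hat h_j(y)-33\alpha$ and initializes its model to the constant function $\Phi\equiv b$.

2. Repeat the following iteration.
   - Let $c$ be the smallest element of $b+\alpha\mathbb Z$ with $c\ge\min_K\Phi+6\alpha$.
   - Let $S=\{\theta\in K:\Phi(\theta)\le c\}$, let $x$ be its centroid, and let $q=(1-\mu)x+\mu y$.
   - Each subgroup forms $g_j$ by (2), with the smallest integer $m$ allowed by Lemma 1.
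   - If no $g_j$ satisfies (4), go to step 3. Otherwise choose one that does and set $\Phi\leftarrow\max\{\Phi,g_j\}$.

3. Set $K\leftarrow\{\theta\in K:\Phi(\theta)\le b+45\alpha\}$ and $y\leftarrow q$.

Return $y$. As a safeguard, stop and return the current $y$ if $R_0$ iterations have been executed in total or if $K$ has empty interior.

The server broadcasts $b$ and every accepted cut, so the clients know $S$ and can test (4) locally. Step 1 takes one round, with one scalar from each client. An iteration takes two rounds: each client sends one bit, and then at most one client uploads a cut.

### 5.3 Convergence Analysis

Let $\Theta^*=\theta^*+2^{-J-5}(\Theta-\theta^*)$. Call an epoch *accurate* if all of the following hold:

- it starts from a $\delta$-anchor $y$ and a convex body $K\supseteq\Theta^*$;
- $\sup_\Theta|\hat h_j-h_{j,y}|\le\alpha$ for every $j$;
- (3) holds for every $j$ in every iteration executed.

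**Lemma 3.** *If an accurate epoch reaches step 3, then $q$ is a $\delta/2$-anchor.*

**Lemma 4.** *At the start of any iteration of an accurate epoch, let $K^+=\{\theta\in K:\Phi(\theta)\le b+45\alpha\}$. Then $\Theta^*\subseteq K^+$. The number of iterations in this epoch, up to and including the current one, is at most*

$$440d+200\log\frac{\operatorname{vol}K}{\operatorname{vol}K^+}.$$

Both are proved in Appendix C. The volume terms telescope across epochs, which is why the round count below has only one logarithm.

**Theorem 1.** *Suppose Assumption 1 holds. Let $T\ge2$, $p\in(0,\frac12]$ and $\Gamma=\log(MT/p)$. With a suitable $\epsilon$, FACP uses at most $T$ evaluations per subgroup, $O(d\log T)$ rounds, and $O(d\log T)$ uploaded vectors in total. With probability at least $1-p$,*

$$\varepsilon_T\le C\left(\sigma\sqrt{\frac{\log(M/p)}{T}}+\frac{Vd^2\Gamma^2}{T}+\Gamma\sqrt{\frac{V\omega d}{T}}\right). \tag{5}$$

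*All constants are absolute, and an arbitrary point is returned when the right side exceeds $V$. In particular, if the sample losses are convex and $T\ge d^4\Gamma^4$, then*

$$\varepsilon_T=O\Big(V\sqrt{\log(M/p)/T}\Big).$$

The proof is in Appendix D. For convex sample losses, the leading term contains neither $d$ nor $\log T$. The average amount of local work between synchronizations grows from the $T^{1/4}$ of FMDA-M to order $T/(d\log T)$, and smoothness is no longer needed.

Convexity of the sample losses is an added hypothesis, since Zhang et al. (2021) assume only that the $f_j$ are convex. Without it, Theorem 1 keeps the same round count, but its worst-case error is $\tilde O(V\sqrt{d/T})$, as for ordinary minibatch cutting planes.

The result also covers client-level, attribute-level and CVaR uncertainty sets.

**Corollary 1.** *Let $\Lambda\subseteq\Delta_{M-1}$ be nonempty and compact. If each subgroup uploads $\hat h_j(y)$ in every epoch and $g_j$ in every iteration, then the bounds of Theorem 1 on error, evaluations and rounds hold for the objective $\max_{\lambda\in\Lambda}\sum_j\lambda_jf_j$.*

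### 5.4 Discussion: Necessary Communication

Call a protocol *single-point* if each round evaluates losses at no more than one new point, with any number of samples. FACP is single-point.

Call a protocol *zero-respecting* if every vector that a party queries, sends or outputs is supported on coordinates appearing in vectors it has received or gradients it has computed. This class allows unlimited local gradient steps.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Consider protocols that achieve error $\epsilon V$ with probability at least $2/3$ on all $d$-dimensional instances with convex sample losses.*

*(a) If $\epsilon\le c_0/d$, a single-point protocol needs $\Omega(d\log(1/\epsilon))$ rounds.*

*(b) If $\epsilon\le c_0$, a zero-respecting protocol needs $\Omega(\min\{d,\epsilon^{-1/2}\})$ rounds, even for two clients with $4$-smooth losses on the unit ball.*

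Appendix E derives these from constructions of Braun et al. (2017) and Arjevani and Shamir (2015). At accuracy $\epsilon\asymp T^{-1/2}$ with $T\ge d^4\Gamma^4$, part (a) matches Theorem 1 up to a constant, and part (b) matches it up to $\log T$. We do not prove a lower bound for unrestricted protocols.

## 6 Conclusion

For convex sample losses, the worst subgroup risk can be minimized at the rate $T^{-1/2}$, with a dimension-free leading constant, in $O(d\log T)$ rounds. The result concerns communication and loss evaluations. Its constants are large, and we have not optimized the geometric computations. Exact centroids are expensive, although approximate ones obtained by random walks (Bertsimas and Vempala 2004) would change only the constants. Whether the term $d^2/T$ can be reduced uniformly in $M$ is left open.

## Appendix

We use two published facts.

**Bernstein's inequality** (Pinelis 1994). Let $X_1,\dots,X_n$ be i.i.d. centered vectors in a Euclidean space, with $\|X_i\|\le a$ and $\mathbb E\|X_i\|^2\le\nu^2$. For every $t>0$, with probability at least $1-2e^{-t}$,

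$$\Big\|\frac1n\sum_iX_i\Big\|\le\sqrt{\frac{2\nu^2t}{n}}+\frac{2at}{3n}.$$

**Grünbaum's inequality** (Grünbaum 1960). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

### A. Proof of Lemma 1

Fix $w,\theta\in\Theta$, and let $X=\rho_w(\theta;z)$ have mean $r=r_{j,w}(\theta)\ge0$. Since $|X|\le2$, we have $|X-r|\le4$ and

$$\operatorname{Var}X\le2\,\mathbb E|X|=2r+4\,\mathbb E\max\{-X,0\}\le2r+4\omega .$$

By Bernstein's inequality, with probability at least $1-2e^{-\beta}$,

$$|\bar X-r|\le2\sqrt{\frac{r\beta}m}+\sqrt{\frac{8\omega\beta}m}+\frac{3\beta}m\le\frac{\gamma r}2+\frac{3\beta}{\gamma m}+\sqrt{\frac{8\omega\beta}m}\le\frac{\gamma r}2+\frac\alpha2 .$$

The middle step uses $2\sqrt{r\beta/m}\le\gamma r/2+2\beta/(\gamma m)$ and $\gamma\le1/3$. The last step uses the lower bound on $m$.

Now $(1+\gamma)(1-\gamma/2)\ge1$ and $(1+\gamma)(1+\gamma/2)\le1+2\gamma$. Therefore

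$$r_{j,w}(\theta)-\alpha\le(1+\gamma)\bar\rho_w(\theta)\le(1+2\gamma)\,r_{j,w}(\theta)+\alpha. \tag{6}$$

With probability at least $1-8e^{-\beta}$, (6) holds for all four pairs

$$(w,\theta)\in\{(y,q),\ (y,\theta^*),\ (q,\theta^*),\ (q,y)\}.$$

The rest of the argument is deterministic. Since $\bar\tau_q-\bar\tau_y=\bar\rho_y-\bar\rho_q$, we have

$$\psi_j=\hat h_j+(1+\gamma)(\bar\rho_y-\bar\rho_q).$$

Also $\bar\rho_q(q)=\bar\rho_y(y)=0$. Using (6), the accuracy of $\hat h_j$, condition (1) and $2\gamma\kappa=\mu$, we obtain

$$\begin{aligned}
\psi_j(q)&\ge h_{j,y}(q)+r_{j,y}(q)-2\alpha=f_j(q)-2\alpha,\\
\psi_j(\theta^*)&\le f_j(\theta^*)+2\gamma\, r_{j,y}(\theta^*)-r_{j,q}(\theta^*)+3\alpha\le f^*+\mu s_j-r_{j,q}(\theta^*)+3\alpha,\\
\psi_j(y)&\le f_j(y)+2\alpha=f^*+\delta-s_j+2\alpha .
\end{aligned}$$

The first line is the first claim, because $g_j(x)=\psi_j(q)$. For the second claim,

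$$g_j(\theta^*)=(1-\mu)\psi_j(\theta^*)+\mu\psi_j(y)\le f^*+3\alpha+\mu\delta-\mu^2s_j-(1-\mu)\,r_{j,q}(\theta^*).$$

Now use $\mu\delta=\alpha$, $s_j\ge0$ and $1-\mu\ge\frac12$. ∎

### B. Proof of Lemma 2

Let $W=\operatorname{osc}_S(g)$. If $W=0$, then $S\cap\{g\le c\}$ is empty.

Otherwise, consider a section $S\cap\{g=t\}$ of $(d-1)$-dimensional volume $A$. The body $S$ contains the two cones over this section whose apexes are a minimizer and a maximizer of $g$. Their heights sum to $W/\|\nabla g\|$, so

$$\operatorname{vol}S\ge \frac{AW}{d\,\|\nabla g\|}.$$

For $\theta$ uniform on $S$, the density of $g(\theta)$ at $t$ is $A/(\|\nabla g\|\operatorname{vol}S)$, which is therefore at most $d/W$. By (4) and Grünbaum's inequality,

$$\Pr[g(\theta)\le c]\le\Pr[g(\theta)\le g(x)]+\frac dW\cdot\frac W{6d}\le1-\frac1e+\frac16<0.8 .\qquad∎$$

### C. Proofs of Lemmas 3 and 4

We first record bounds that hold throughout an accurate epoch. Since $f^*\le f(y)\le f^*+32\alpha$,

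$$f^*-34\alpha\le b\le f^*. \tag{7}$$

The model $\Phi$ is the maximum of $b$ and some cuts. By (3) and (7),

$$\Phi\ge b,\qquad \Phi(\theta^*)\le f^*+4\alpha. \tag{8}$$

Since $\theta^*\in K$ and $c<\min_K\Phi+7\alpha$,

$$b+6\alpha\le c\le f^*+11\alpha\le b+45\alpha. \tag{9}$$

Finally, $\Phi$ is continuous and convex with $\min_K\Phi<c$, so $S$ is a convex body.

**Proof of Lemma 3.** In the last iteration no subgroup satisfies (4). Hence, for every $j$,

$$0\le\operatorname{osc}_S(g_j)\le6d\,\big(c-g_j(x)\big). \tag{10}$$

By (3) and (10), $f^*\le f(q)\le c+2\alpha$. Then (8) gives $\Phi(\theta^*)\le c+6\alpha$.

Let $u$ minimize $\Phi$ on $K$, so that $\Phi(u)\le c-6\alpha$. By convexity, the midpoint $v=(u+\theta^*)/2$ lies in $S$. The points $u$ and $x$ also lie in $S$. Since $g_j$ is affine and $\theta^*=2v-u$,

$$g_j(x)-g_j(\theta^*)=\big[g_j(x)-g_j(v)\big]+\big[g_j(u)-g_j(v)\big]\le12d\,\big(c-g_j(x)\big).$$

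Combining this with (3) and (9) gives

$$\begin{aligned}
\tfrac12\,r_{j,q}(\theta^*)&\le f^*+4\alpha-g_j(x)+12d\,\big(c-g_j(x)\big)\\
&\le13d\,\big(f^*+11\alpha-g_j(x)\big)\\
&\le13d\,\big(f^*+13\alpha-f_j(q)\big).
\end{aligned}$$

The second line uses $f^*+11\alpha-g_j(x)\ge c-g_j(x)\ge0$. Since $13\alpha\le\delta/2$ and $\kappa=26d$, this is condition (1) for $q$ and $\delta/2$. ∎

**Proof of Lemma 4.** Every cut satisfies $\|\nabla g_j\|\le G+2(1+\gamma)G\le4G$, and $GD\le1$. On $\Theta^*$ a cut therefore differs from its value at $\theta^*$ by at most $2^{-J-3}\le\alpha$. By (7) and (8), $\Phi\le f^*+5\alpha\le b+39\alpha$ on $\Theta^*$. Hence $\Theta^*\subseteq K^+$.

Within an epoch $K$ is fixed and $\Phi$ only increases, so the level $c$ is nondecreasing. By (9), it takes at most $40$ values.

Suppose that one value $c$ has been used in $n$ consecutive iterations, with bodies $S_1,\dots,S_n$. Each $S_{i+1}$ equals $S_i\cap\{g\le c\}$ for a cut $g$ that satisfies (4). Lemma 2 gives

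$$\operatorname{vol}S_n\le0.8^{\,n-1}\operatorname{vol}K .$$

Let $\Phi'$ be the model that defines $S_n$, and let $u$ minimize it on $K$. For $\theta\in K^+$,

$$\Phi'(\theta)\le\Phi(\theta)\le b+45\alpha\le\Phi'(u)+45\alpha.$$

By convexity,

$$\Phi'\Big(u+\frac{\theta-u}8\Big)\le\Phi'(u)+\frac{45\alpha}8\le c .$$

Thus $S_n$ contains a copy of $K^+$ scaled by $1/8$, and $\operatorname{vol}S_n\ge8^{-d}\operatorname{vol}K^+$. Comparing the two volume bounds,

$$n\le1+\frac{d\log8+\log(\operatorname{vol}K/\operatorname{vol}K^+)}{\log1.25}\le11d+5\log\frac{\operatorname{vol}K}{\operatorname{vol}K^+}.$$

Summing over at most $40$ levels proves the lemma. ∎

### D. Proofs of Theorem 1 and Corollary 1

**The good event.** Condition on the history before epoch $k$. The vector

$$X=\big(\ell(y;z)-f_j(y),\ D(\nabla\ell(y;z)-\mathbb E\nabla\ell(y;z))\big)\in\mathbb R^{d+1}$$

is centered, with $\|X\|\le2$ and $\mathbb E\|X\|^2\le\sigma^2$. Its batch average satisfies $\sup_\Theta|\hat h_j-h_{j,y}|\le\sqrt2\,\|\bar X\|$.

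Apply Bernstein's inequality with $t=\log(4M/p)+J-k$. Except with probability $2e^{-t}$,

$$\sup_\Theta|\hat h_j-h_{j,y}|\le2\sigma\sqrt{t/n_k}+2t/n_k\le\alpha. \tag{11}$$

Summed over $j$ and $k$, these failure probabilities are at most $p/2$.

In each iteration, $y$ and $q$ are determined before the small batches are drawn. Conditionally on the past, the four instances of (6) fail with probability at most $8e^{-\beta}$ per subgroup. This bound does not require $y$ to be an anchor. There are at most $R_0$ iterations, so the total failure probability is at most $8MR_0e^{-\beta}=p/2$.

With probability at least $1-p$, therefore, all these instances of (6) and (11) hold. We work on this event.

**Correctness.** The first epoch starts from a $2$-anchor and $K=\Theta$. By the deterministic part of Appendix A, it is accurate. By Lemmas 3 and 4 and induction, so is every later epoch. In particular, $K$ always contains $\Theta^*$ and has nonempty interior.

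The set $K^+$ in the last iteration of an epoch is the next epoch's $K$. The bounds of Lemma 4 therefore telescope. At any time, the total number of iterations is at most

$$440dJ+200\log\frac{\operatorname{vol}\Theta}{\operatorname{vol}\Theta^*}=440dJ+200d(J+5)\log2<R_0,$$

where we used $J\ge2$. So the safeguard is never triggered. The output is a $2^{1-J}$-anchor, and its error is at most $\epsilon$.

**Cost.** On every run there are at most $J+2R_0=O(d\log(1/\epsilon))$ rounds and at most $R_0$ uploaded cuts.

In epoch $k$ we have $\alpha=2^{-k-4}$, and $2^J\le4/\epsilon$. Since $\sum_{i\ge1}i2^{-i}$ converges,

$$\sum_kn_k=O\Big(\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac Mp\Big).$$

Each iteration costs $2m=O\big((d/\epsilon+\omega/\epsilon^2)\beta\big)$ evaluations per subgroup. The total per subgroup is thus at most

$$C_0\left[\frac{\sigma^2\log(M/p)}{\epsilon^2}+\Big(\frac{d^2}\epsilon+\frac{d\omega}{\epsilon^2}\Big)\log\frac1\epsilon\,\log\frac{Md}{p\epsilon}\right] \tag{12}$$

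for an absolute constant $C_0\ge1$.

**Choice of $\epsilon$.** Let $\epsilon$ be $C_1=5C_0$ times the expression in parentheses in (5), and let $C=2C_1$.

If $\epsilon>\frac12$, every point has error at most $1\le2\epsilon$, and (5) holds.

Otherwise $1/T\le\epsilon\le\frac12$ and $d\le T$. The last two logarithms in (12) are then at most $\Gamma$ and $2\Gamma$. So (12) is at most $C_0T(3/C_1^2+2/C_1)\le T$, and the number of rounds is $O(d\log T)$.

The final claim of Theorem 1 follows by taking $\omega=0$ and using $\sigma\le V$. ∎

**Proof of Corollary 1.** For $\lambda\in\Lambda$, define $f_\lambda$, $h_{\lambda,y}$, $r_{\lambda,y}$, $\hat h_\lambda$ and $g_\lambda$ as the $\lambda$-averages of the subgroup quantities. The server runs FACP with $\lambda\in\Lambda$ in place of the index $j$.

Inequalities (6) and (11), and the bound $\|\nabla g_j\|\le4G$, are preserved by averaging. On the good event for the $M$ subgroups, they therefore hold for all $\lambda\in\Lambda$ at once. All remaining steps are deterministic and do not use finiteness of the index set. ∎

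### E. Proof of Proposition 1

**(a)** Theorem IV.2 of Braun et al. (2017) gives a finite family of convex functions on $[-1,1]^d$, each $1$-Lipschitz for $\|\cdot\|_\infty$, together with a first-order oracle. Finding an $\eta$-minimizer of a uniformly random member, with error probability at most $1/3$, takes $\Omega(d\log(1/\eta))$ queries in expectation.

For a member $\varphi$, take $M=1$ and the deterministic loss $\ell=\varphi-\varphi(0)+1$. Assumption 1 holds with $B=2$, $G=1$ and $D=2\sqrt d$, so $V\le4\sqrt d$. A single-point protocol with $R$ rounds can be simulated with $R+1$ queries.

If $\epsilon\le1/(32d)$, then $\epsilon V<\sqrt\epsilon$. Taking $\eta=\sqrt\epsilon$ and $c_0$ small enough proves the claim.

**(b)** We split a quadratic chain between two clients, following Arjevani and Shamir (2015). Take $c_0\le1/64$, let $k=\min\{d,\lfloor(64\epsilon)^{-1/2}\rfloor\}$, and define the constant $\theta_0=1/\sqrt k$. On the unit ball, use the deterministic losses

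$$f_1(\theta)=\sum_{\substack{1\le i\le k\\ i\text{ odd}}}(\theta_i-\theta_{i-1})^2,\qquad f_2(\theta)=\sum_{\substack{1\le i\le k\\ i\text{ even}}}(\theta_i-\theta_{i-1})^2 .$$

They are convex and $4$-smooth. Assumption 1 holds with $B=4$, $G=6$ and $D=2$, so $V=16$. Both losses vanish at the unit vector with $\theta_1=\dots=\theta_k=1/\sqrt k$, so $f^*=0$.

Suppose that only coordinates $1,\dots,i$ have appeared so far. Only the client that owns term $i+1$ can introduce coordinate $i+1$. That client does not own term $i+2$, so it cannot introduce another coordinate before communicating. After fewer than $k$ rounds, the server's output therefore has $\theta_k=0$.

By the Cauchy–Schwarz inequality, such a point has $f_1+f_2\ge\theta_0^2/k=1/k^2$. Its error is at least $1/(2k^2)\ge32\epsilon>\epsilon V$. ∎
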